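\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1.0in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}
\newcommand{\proof}{{\par\noindent {\bf Proof}\space\space}}
\newcommand{\proofbox}{\begin{flushright}$\Box$\end{flushright}}
\newcommand{\cw}{{\cal W}}
\newcommand{\cf}{{\cal F}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\ints}{{\mathbb Z}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator{\sign}{sign}

\title{The computational price of bandit information\\ for linear separators with few labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to learn multiclass linear separators online from bandit feedback, with a mistake bound that is independent of the horizon. For three labels, dimension $d$ and margin $\frac1D$, we give an algorithm whose expected number of mistakes and time per round are both $2^{O(\sqrt{\log(dD)}\cdot\log^{3/2}d)}$. For $k$ labels, the square root becomes the power $1-\frac{1}{k-1}$. In earlier online bounds of this kind, the exponent is at least linear in $\min\{d,\log D\}$.

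These results come from a deterministic online algorithm for arbitrary functions of a few halfspaces. It learns the intersection of two halfspaces over $\{0,1\}^d$ in time $2^{O(\sqrt d\log^2d)}$. To our knowledge, this is the first $2^{o(d)}$ bound in the mistake bound model. For integer weights bounded by $D\ge d$, it runs in time $d^{O(\sqrt{\log d\cdot\log D})}$. This improves the bound $d^{O(\log D)}$ of \cite{KOS04}, and is new in the PAC model as well.
\end{abstract}

\section{Introduction}
In online multiclass classification, a learner repeatedly receives an instance and predicts its label. With {\em full information}, it is then told the correct label. With {\em bandit} feedback, it is told only whether it was right. \cite{DH13} showed that, on realizable sequences with $k$ labels, bandit feedback increases the optimal number of mistakes by a factor of at most $O(k\log k)$. Their algorithm is not efficient. They asked for the {\em computational} price of bandit information, and singled out the class of multiclass linear separators.

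The question is already difficult for three labels. With full information, linear separators in $\reals^d$ with margin $\frac1D$ can be learned by cutting plane methods in time polynomial in $d$ and $\log D$ \citep{MT94}. A bandit learner, in contrast, finds out only whether the instance lies in the region of the predicted label. That region is an intersection of $k-1$ halfspaces, and learning an intersection of even two halfspaces is a long-standing problem. The standard online method represents the intersection as the sign of a polynomial of degree $O(\log D)$. For unrestricted weights over $\{0,1\}^d$, the degree must be $\Omega(d)$ in the worst case \citep{Sherstov13}, so this method takes exponential time.

We get past this barrier. Our algorithm sorts the instances into groups, and runs a separate polynomial learner on each group. For two halfspaces, degree $O(\sqrt{\log(dD)\cdot\log d})$ then suffices. The same algorithm handles any function of $m$ halfspaces, works directly with bandit feedback, and allows several labels to be correct in each round.

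\subsection{Related Work}
{\bf Bandit learning of linear separators.} The Banditron of \cite{KST08} is efficient, but its mistake bound on separable sequences grows as $\sqrt T$ with the horizon $T$. The horizon-free bounds of \cite{KST08} and \cite{DH13} are polynomial, but their algorithms take exponential time. \cite{BPSTWZ19}, building on \cite{KS08}, gave a kernel algorithm that makes $\min\{2^{\tilde O(k\log^2D)},2^{\tilde O(\sqrt D\log k)}\}$ mistakes. Their bound does not depend on $d$. Ours does, and is better when $k$ is fixed and $D$ is superpolynomial in $d$.

{\bf Functions of halfspaces.} \cite{KOS04} learn any function of $m$ halfspaces over $\{0,1\}^d$, with integer weights bounded by $D\ge d$, in time $d^{O(m^2\log D)}$. Their algorithm works online. The first $2^{o(d)}$ algorithm for unrestricted weights is recent: \cite{APS26} obtained time $2^{\sqrt d(\log d)^{O(m)}}$ in the PAC model. For two halfspaces, a PAC bound of $2^{O(\sqrt d)}$ is attributed to Lu in \cite{Agn26}; see also \cite{Two26}. \cite{PV26} treat intersections of many halfspaces with a margin.

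These recent algorithms work with an i.i.d.\ sample. Under cryptographic assumptions, there is no general way to turn an efficient PAC learner into an efficient online learner \citep{Blum94}. For two halfspaces over $\{0,1\}^d$, we match the PAC exponent up to logarithmic factors, with a deterministic algorithm and against an arbitrary sequence. For $d^{\omega(1)}\le D\le 2^{o(d/\log^3d)}$, our exponent is asymptotically smaller than all the ones above.

\section{Our Results}
\subsection{Problem setting and Background}
{\bf Setting.} The label set is $[k]$. In round $t$, the adversary picks an instance $x_t$ and a set $Y_t\subseteq[k]$ of correct labels. The learner sees $x_t$, predicts $\hat y_t$, and is told whether $\hat y_t\in Y_t$. If not, it has made a mistake. The sequence is {\em realizable} by a class $H$ if some $h\in H$ has $h(x_t)\in Y_t$ for all $t$. It is {\em single-label} if $|Y_t|=1$ for all $t$. Single-label sequences with $k=2$ give the usual mistake bound model.

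We say that an algorithm learns $H$ at {\em cost} $M$ if, on every realizable sequence of any length, it makes at most $M$ mistakes in expectation and spends time at most $M$ in each round. Logarithms are to base $2$, and $d,D\ge2$. All constants hidden in $O(\cdot)$ are absolute. Our bounds use the quantity
$$E_m(d,D)=\big(\log(dD)\big)^{1-\frac1m}\cdot\big(\log d\big)^{1+\frac1m}~.$$

{\bf The classes.} As in \cite{DH13}, $\cw^{d,k}(D)$ consists of the $k\times d$ matrices of Frobenius norm at most $D$, acting on the unit ball of $\reals^d$. A sequence is realizable by this class if there are $W\in\cw^{d,k}(D)$ and $y_t\in Y_t$ such that $(Wx_t)_{y_t}\ge1+(Wx_t)_y$ for all $t$ and all $y\ne y_t$. Our algorithms read only $O(\log(dD))$ bits of each coordinate.

The class $\cf_m^{d,k}(D)$ consists of the functions
$$x\mapsto\phi\big(\sign a_1(x),\ldots,\sign a_m(x)\big)$$
on $\{x\in\ints^d:\|x\|_\infty\le D\}$. Here $\phi:\{\pm1\}^m\to[k]$ is arbitrary, $\sign0=1$, and $a_1,\ldots,a_m$ are affine functions with integer coefficients of absolute value at most $D$. The learner knows $m,k,d$ and $D$. It does not know $\phi$ or the $a_i$.

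{\bf The flatness theorem.} The {\em width} of a compact set $K\subset\reals^m$ along a vector $n$ is $\max_{f\in K}\inner{n,f}-\min_{f\in K}\inner{n,f}$. We use the following quantitative form of a theorem of Khinchin.

\begin{theorem}\label{thm:flat}(\cite{KL88})
For every $m$ there is a positive integer $\omega_m=O(m^2)$ with the following property. If a compact convex set $K\subset\reals^m$ has width at least $\omega_m$ along every nonzero $n\in\ints^m$, then $K$ contains a point of $\ints^m$.
\end{theorem}

\subsection{Results}
Our main result concerns arbitrary functions of halfspaces.

\begin{theorem}\label{thm:main}
For all $m,k\ge2$, a deterministic bandit algorithm learns $\cf_m^{d,k}(D)$ at cost
$$2^{\,m^{O(1)}\cdot\log k\cdot E_m(d,D)}~.$$
\end{theorem}

For the intersection of two halfspaces and $D\ge d$, the cost is $d^{O(\sqrt{\log d\cdot\log D})}$. The online-to-batch conversion \citep{Littlestone89} gives a distribution-free PAC learner with the same running time, up to a factor polynomial in $\frac1\epsilon$ and $\log\frac1\delta$.

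Next, we apply Theorem \ref{thm:main} to multiclass linear separators.

\begin{theorem}\label{thm:linear}
Let $k\ge3$. On single-label sequences, a randomized bandit algorithm learns $\cw^{d,k}(D)$ at cost $2^{k^{O(1)}E_{k-1}(d,D)}$. In particular, for three labels the cost is
$$2^{O\left(\sqrt{\log(dD)}\cdot\log^{3/2}d\right)}~.$$
On sequences with arbitrary sets of correct labels, a deterministic bandit algorithm learns $\cw^{d,k}(D)$ at cost $2^{k^{O(1)}E_m(d,D)}$, where $m=\binom k2$.
\end{theorem}

For fixed $k$, the first bound is polynomial in $D$ once $\log D\ge\log^kd$. It is $D^{o(1)}$ when $\log D/\log^kd\to\infty$. When $D$ is polynomial in $d$, the bound is quasi-polynomial, and does not improve on \cite{BPSTWZ19}.

Finally, for Boolean instances no assumption on the weights or the margin is needed.

\begin{theorem}\label{thm:cube}
For all $m,k\ge2$, a deterministic bandit algorithm learns the $[k]$-valued functions of $m$ arbitrary halfspaces over $\{0,1\}^d$ at cost
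$$2^{\,m^{O(1)}\cdot\log k\cdot d^{1-1/m}\log^2d}~.$$
In particular, intersections of two halfspaces over $\{0,1\}^d$ can be learned deterministically at cost $2^{O(\sqrt d\log^2d)}$. On single-label sequences, a randomized bandit algorithm learns three-label linear separators over $\{0,1\}^d$, with any positive margin, at the same cost.
\end{theorem}

For fixed $k$, the first bound is $2^{o(d)}$ up to $m=\Omega(\log d/\log\log d)$ halfspaces.

\subsection{Proof techniques}
Consider two affine functions $a,b$, whose absolute values range between $1$ and $2^B$. Rational approximation of the sign function \citep{Newman64,BRS95} combines their signs using degree $O(B)$. We shorten the range before applying it.

If $i$ is odd and $j$ is even, the monomial $a^ib^j$ has the same sign as $a$. So $a$ has many substitutes, and so does $b$. Given a finite set of instances, we look for a substitute for each that are both close to their maxima {\em at the same instance}. This is a question about the convex hull of the points $(\log|a(x)|,\log|b(x)|)$. It asks for two nearly parallel lattice vectors, of prescribed parities, between which the support function of the hull is almost linear. We find such monomials of degree $\ell$, with a loss of only $2^{O(B/\ell^3)}$. This step, Claim \ref{clm:lattice}, is the main new ingredient.

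One such instance is not enough to learn from. We need many, and we must keep out the instances on which the monomials are much larger. This is a form of outlier removal \citep{BFKV98,DV04}, which here has to be done online. We place the mistakes in a sequence of layers. Each layer is an online $\ell_\infty$ coreset, as in \cite{WY22}, for the layers after it. Peeling successive coresets goes back to \cite{AHY08}. In some long run of layers, the maxima of all low-degree monomials barely change. Every layer of that run then contains an instance at which both substitutes are large, with a further loss of $d^{O(\ell)}$.

The range has now dropped from $B$ bits to $\tau=O(B/\ell^3+\ell\log d)$ bits. Rational approximation gives a polynomial whose correlation with the labels on the run is $2^{-O(\tau^2)}$. A second-order Perceptron \citep{CCG05} cannot keep making mistakes in the presence of such a polynomial. Taking $\ell\approx(B/\log d)^{1/4}$ gives the bound. The polynomial appears only in the analysis, and it need not classify all instances correctly. This is why the lower bound of \cite{Sherstov13} does not apply.

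\section{Proofs}
For a polynomial $p$, we denote by $\|p\|_1$ the sum of the absolute values of its coefficients. Note that $\|pq\|_1\le\|p\|_1\|q\|_1$. We denote by $\psi_r(x)$ the vector of all monomials in $x$ of degree at most $r$. We identify a polynomial of degree at most $r$ with its coefficient vector, so that $p(x)=\inner{p,\psi_r(x)}$. For $f\in\reals^m$ we write $|f|=\sum_i|f_i|$.

\subsection{Theorem \ref{thm:main}}
Let the target be $\phi(\sign a_1,\ldots,\sign a_m)$. Replace each $a_i$ by $2a_i+1$. This preserves its sign, and makes its values odd integers. Put
$$\beta=\lceil\log(d+1)\rceil,\qquad B=\left\lceil\log\left(3(d+1)D^2\right)\right\rceil\ge\beta~.$$
Then $\psi_r(x)$ has at most $2^{r\beta}$ coordinates, and for every instance $x$,
\begin{equation}\label{eq:sizes}
1\le|a_i(x)|\le2^B,\qquad\|a_i\|_1\le2^B,\qquad\|\psi_r(x)\|_2\le(1+dD)^r\le2^{rB}~.
\end{equation}
With $\omega=\omega_m$ from Theorem \ref{thm:flat}, define
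\begin{gather*}
c=72m\omega^2,\qquad\lambda=\left\lceil c\cdot(B/\beta)^{\frac{m-1}{2m}}\right\rceil,\qquad\ell=5m^2\lambda,\\
N=12\cdot2^{\ell\beta}\ell B,\qquad\tau=2\ell\beta+1+\lceil\log N\rceil,\\
b=\lceil\log_9(2km)\rceil,\qquad s=b(4\tau+1),\qquad r=4s\ell~.
\end{gather*}
The layers will use degree $\ell$ and have size at most $N$. The Perceptrons will use degree $r$. Since $m\ge2$, we have $B\le\beta\lambda^4$. Therefore $\tau=O(\ell\beta)$, and
\begin{equation}\label{eq:exponent}
b\tau^2\le m^{O(1)}\cdot\log k\cdot B^{1-\frac1m}\beta^{1+\frac1m}\le m^{O(1)}\cdot\log k\cdot E_m(d,D)~.
\end{equation}
So it is enough to give an algorithm of cost $2^{O(b\tau^2)}$.

The first claim supplies the exponents of the substitute monomials.

\begin{claim}\label{clm:lattice}
Let $V\subset[0,B]^m$ be finite and nonempty, and let $h(f)=\max_{v\in V}\inner{f,v}$. There are $f^1,\ldots,f^m\in\ints_{\ge0}^m$ such that $f^i\equiv e_i\pmod2$ for every $i$, $\sum_i|f^i|\le\ell$, and
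$$h\left(f^1+\cdots+f^m\right)\ge h(f^1)+\cdots+h(f^m)-2\ell\beta~.$$
\end{claim}
\proof
Put $\rho=c\lambda^{-1/(m-1)}$ and $\delta=\rho/\lambda$. Note that $\rho\le c\le\lambda$. Draw $\theta$ uniformly from $[1,2]^m$, and consider the convex set
$$K=\{\mu\theta+\xi:\ \lambda\le\mu\le2\lambda,\ |\xi|\le\rho\}~.$$
Every $f\in K$ has nonnegative coordinates and satisfies $|f|\le5m\lambda$. We show that, for some $\theta$, the set $K$ meets every parity class and $h$ is almost linear on $K$.

The width of $K$ along $n$ is $\lambda|\inner{n,\theta}|+2\rho\|n\|_\infty$. If this is less than $2\omega$, then $\|n\|_\infty\le\omega/\rho$ and $|\inner{n,\theta}|\le2\omega/\lambda$. There are at most $2m(3j)^{m-1}$ integer vectors with $\|n\|_\infty=j\ge1$, and for each of them the density of $\inner{n,\theta}$ is at most $1/j$. Hence, the probability that $K$ has width less than $2\omega$ along some nonzero integer vector is at most
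$$\sum_{1\le j\le\omega/\rho}2m(3j)^{m-1}\cdot\frac{4\omega}{\lambda j}\le\frac{8m\omega}{\lambda}\left(\frac{3\omega}{\rho}\right)^{m-1}=\frac{8m\omega}{(24m\omega)^{m-1}}\le\frac13~.$$

Next, let
$$\Delta(\theta)=\sum_{i=1}^m\big(h(\theta+\delta e_i)+h(\theta-\delta e_i)-2h(\theta)\big)~.$$
On any line parallel to $e_i$, the function $h$ is convex and piecewise linear, with slopes in $[0,B]$. So the $i$'th summand is nonnegative. A breakpoint at which the slope increases by $\alpha$ contributes $\alpha\delta^2$ to the integral of this summand over the line. Thus, the integral is at most $B\delta^2$. It follows that $\operatorname{E}[\Delta(\theta)]\le mB\delta^2$, and that $\Delta(\theta)\le3mB\delta^2$ with probability at least $\frac23$.

Fix $\theta$ for which this inequality holds and all the widths are at least $2\omega$. By Theorem \ref{thm:flat}, each set $\frac12(K-e_i)$ contains an integer point. So $K$ contains an integer vector $f^i\equiv e_i\pmod2$, and $\sum_i|f^i|\le5m^2\lambda=\ell$.

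Let $v^*\in V$ satisfy $h(\theta)=\inner{\theta,v^*}$, and define $g(\zeta)=h(\theta+\zeta)-\inner{\theta+\zeta,v^*}$. This function is convex and nonnegative. Its maximum over $|\zeta|\le\delta$ is attained at one of the vertices $\pm\delta e_i$, and is therefore at most $\sum_i(g(\delta e_i)+g(-\delta e_i))=\Delta(\theta)$. As $h$ is positively homogeneous, every $f=\mu\theta+\xi\in K$ satisfies
$$h(f)-\inner{f,v^*}=\mu\cdot g(\xi/\mu)\le2\lambda\cdot3mB\delta^2=6m\lambda\cdot c^2B\lambda^{-\frac{2m}{m-1}}\le6m\lambda\beta~.$$
The last step uses $\lambda^{2m/(m-1)}\ge c^2B/\beta$. We conclude that
$$h\Big(\sum_if^i\Big)\ge\sum_i\inner{f^i,v^*}\ge\sum_ih(f^i)-6m^2\lambda\beta\ge\sum_ih(f^i)-2\ell\beta~.$$
\proofbox

The second claim adapts the construction of \cite{Newman64} and \cite{BRS95}. We add a factor $z^{2s}$, which makes the polynomial negligible wherever its sign is unreliable. Define
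$$q(z)=z^{2s}\prod_{j=0}^{4\tau}\left(\frac{z+2^{-j}}{2}\right)^{2b}~.$$
This polynomial has degree $4s$, and $\|q\|_1\le1$. For $F\in\reals^m$ and $y\in[k]$, let
$$P_y(F)=\sum_{\sigma\in\phi^{-1}(y)}\ \prod_{i=1}^mq(\sigma_iF_i),\qquad\Gamma_y(F)=\sum_{y'\in[k]}P_{y'}(F)-kP_y(F)~.$$
Put $\eta=2^{-6s\tau-1}$.

\begin{claim}\label{clm:poly}
Let $F\in[-1,1]^m$ have no zero coordinate, and let $y\ne\phi(\sign F_1,\ldots,\sign F_m)$. Then
$$|\Gamma_y(F)|\le k2^m\qquad\text{and}\qquad\Gamma_y(F)\ge-\frac{\eta}{2N}~.$$
If moreover $\prod_i|F_i|\ge2^{-\tau}$, then $\Gamma_y(F)\ge\eta$.
\end{claim}
\proof
On $[-1,1]$ we have $0\le q(z)\le z^{2s}$. Let $Z=\sum_{y'}P_{y'}(F)=\prod_i(q(F_i)+q(-F_i))$. Since $0\le P_y(F)\le Z$,
$$|\Gamma_y(F)|\le kZ\le k2^m\prod_iF_i^{2s}\le k2^m~.$$

Suppose first that $|F_i|<2^{-4\tau}$ for some $i$. Then $|\Gamma_y(F)|\le k2^m2^{-8s\tau}$. This is at most $\frac{\eta}{2N}$, because
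$$\log k+m+2+\log N\le4b+3\tau\le2s\tau~.$$

Suppose now that $|F_i|\ge2^{-4\tau}$ for all $i$. For $z\in[2^{-4\tau},1]$, each ratio $\frac{|z-2^{-j}|}{z+2^{-j}}$ is at most $1$. The ratio for which $2^{-j}\le z\le2^{1-j}$ is at most $\frac13$. Hence $q(-z)\le9^{-b}q(z)$. Every $\sigma\in\phi^{-1}(y)$ differs from the sign vector of $F$ in some coordinate, so
$$P_y(F)\le m9^{-b}Z\le\frac{Z}{2k}~.$$
Thus $\Gamma_y(F)\ge Z/2\ge0$.

Finally, if $\prod_i|F_i|\ge2^{-\tau}$, then we are in the second case. Using $q(z)\ge z^{2s}(z/2)^{2s}$ for $z>0$, and $m\le\tau$, we get $Z\ge2^{-4s\tau-2sm}\ge2\eta$.
\proofbox

We now describe the algorithm. Let $G=2^{Cb\tau^2}$, where $C$ is a large absolute integer constant. The algorithm stores each instance on which it errs in one of the multisets $S_1,S_2,\ldots$, which we call {\em layers}. The layers $(j-1)G+1,\ldots,jG$ form {\em group} $j$. Each group has its own Perceptron, which works with the vectors
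$$z_y(x)=\psi_r(x)\otimes(\mathbf 1-ke_y),\qquad y\in[k]~,$$
where $\mathbf 1\in\reals^k$ is the all-ones vector. Layers and groups are created when they are first needed.

\begin{algorithm}[th]
\caption{}\label{algo:main}
\begin{algorithmic}[1]
\STATE For every layer $i$, set $S_i=\emptyset$ and $A_i=2^{-2\ell B}I$.
\STATE For every group $j$, set $u_j=0$ and $M_j=2^{-2rB}I$.
\FOR {$t=1,2,\ldots$}
\STATE Receive $x=x_t$.
\STATE Let $i$ be the least index with $\psi_\ell(x)^\top A_i^{-1}\psi_\ell(x)>1$, and let $j=\lceil i/G\rceil$.
\STATE Predict the least $y$ with $u_j^\top M_j^{-1}z_y(x)\le0$.
\IF {the prediction is wrong}
\STATE Add $x$ to $S_i$, and add $\psi_\ell(x)\psi_\ell(x)^\top$ to $A_i$.
\STATE Add $z_y(x)$ to $u_j$, and add $z_y(x)z_y(x)^\top$ to $M_j$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The vector $\psi_\ell(x)$ has a coordinate equal to $1$, so an empty layer always satisfies the condition in line 5. Hence the index $i$ exists, and the nonempty layers form an initial segment. The label in line 6 exists because $\sum_yz_y(x)=0$.

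For $f\in\ints_{\ge0}^m$, write $a^f=\prod_ia_i^{f_i}$.

\begin{claim}\label{clm:layers}
At all times, $|S_i|\le N$ for every $i$. Moreover, if $x\in S_{i'}$ for some $i'\ge i$, and $|f|\le\ell$, then
$$|a^f(x)|\le N\cdot\max_{x'\in S_i}|a^f(x')|~.$$
\end{claim}
\proof
Let $n=|S_i|$ and $R=2^{\ell\beta}$. Adding $x$ to $S_i$ multiplies $\det A_i$ by $1+\psi_\ell(x)^\top A_i^{-1}\psi_\ell(x)>2$. By (\ref{eq:sizes}), every eigenvalue of $A_i$ is at most $1+n2^{4\ell B}$ times its initial value. Therefore $2^n\le(1+n2^{4\ell B})^R$, and
$$n\le R\big(4\ell B+\log(1+n)\big)\le R\Big(4\ell B+\log(4R)+\frac{n}{2R}\Big)~.$$
This gives $n\le2R(4\ell B+2+\ell\beta)\le N$.

For the second statement we may assume that $i'>i$. When $x$ arrived, we had $\psi_\ell(x)^\top A_i^{-1}\psi_\ell(x)\le1$. This remains true, since $A_i$ only grows in the positive semidefinite order. Let $p=a^f$, so that $\|p\|_2\le\|p\|_1\le2^{\ell B}$. By the Cauchy--Schwarz inequality,
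$$p(x)^2\le p^\top A_ip\le1+\sum_{x'\in S_i}p(x')^2\le(N+1)\max_{x'\in S_i}p(x')^2~.$$
The last step holds because $S_i$ is nonempty and $|p|\ge1$ on all instances. Since $N+1\le N^2$, the claim follows.
\proofbox

The next claim is the usual analysis of the second-order Perceptron \citep{CCG05}.

\begin{claim}\label{clm:perceptron}
Let $z_1,\ldots,z_n$ be the vectors that were added to $u_j$. For every vector $\Phi$,
$$\Big(\sum_{p=1}^n\inner{\Phi,z_p}\Big)^2\le\Big(2^{-2rB}\|\Phi\|_2^2+\sum_{p=1}^n\inner{\Phi,z_p}^2\Big)\cdot k2^{r\beta}\ln\left(1+nk^22^{4rB}\right)~.$$
\end{claim}
\proof
Consider an update from $(u,M)$ to $(u+z,\tilde M)$, where $\tilde M=M+zz^\top$. The vector $\tilde M^{-1}z$ is a positive multiple of $M^{-1}z$, so $u^\top\tilde M^{-1}z\le0$ by line 6. Also,
$$z^\top\tilde M^{-1}z=1-\frac{\det M}{\det\tilde M}\le\ln\frac{\det\tilde M}{\det M}~.$$
Together with $\tilde M\succeq M$, this gives
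$$(u+z)^\top\tilde M^{-1}(u+z)\le u^\top M^{-1}u+\ln\frac{\det\tilde M}{\det M}~.$$
The matrices have order at most $k2^{r\beta}$, and $\|z_p\|_2^2\le k^22^{2rB}$. Summing over the updates, we obtain
$$u_j^\top M_j^{-1}u_j\le k2^{r\beta}\ln\left(1+nk^22^{4rB}\right)~.$$
It remains to use $\inner{\Phi,u_j}^2\le(\Phi^\top M_j\Phi)(u_j^\top M_j^{-1}u_j)$.
\proofbox

Let $Q=(\ell+1)^m\ell B+1$.

\begin{claim}\label{clm:final}
On a realizable sequence, the layer $S_{QG}$ stays empty.
\end{claim}
\proof
Suppose not, and consider a time at which $S_1,\ldots,S_{QG}$ are all nonempty. For $i\le QG$, let
$$V_i=\big\{(\log|a_1(x)|,\ldots,\log|a_m(x)|):\ x\in S_{i'},\ i'\ge i\big\}\subset[0,B]^m~,$$
and let $h_i(f)=\max_{v\in V_i}\inner{f,v}$. Thus $2^{h_i(f)}$ is the maximum of $|a^f|$ over layer $i$ and the layers after it.

There are at most $(\ell+1)^m$ vectors $f\in\ints_{\ge0}^m$ with $|f|\le\ell$. For each of them, $h_i(f)$ lies in $[0,\ell B]$ and does not increase with $i$. So the sum of these quantities decreases by less than $Q$ in total. Hence, it decreases by at most $1$ between the first and last layers of one of the first $Q$ groups. Fix such a group, let $i_0$ be its first layer, and put $h=h_{i_0}$. For every layer $i$ of the group and every such $f$,
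\begin{equation}\label{eq:stable}
h_i(f)\ge h(f)-1~.
\end{equation}

Apply Claim \ref{clm:lattice} to $V_{i_0}$. Define polynomials $F=(F_1,\ldots,F_m)$ by
$$F_p(x)=2^{-h(f^p)}a^{f^p}(x)~.$$
Since $f^p\equiv e_p\pmod2$, we have $\sign F_p(x)=\sign a_p(x)$. Also, $0<|F_p(x)|\le1$ for every $x$ stored in the group. Let $f=\sum_pf^p$, so that $|f|\le\ell$. By Claim \ref{clm:layers} and (\ref{eq:stable}), every layer of the group contains an instance $x$ with $\log|a^f(x)|\ge h(f)-1-\log N$. By Claim \ref{clm:lattice}, this instance satisfies
\begin{equation}\label{eq:good}
\log\prod_{p=1}^m|F_p(x)|=\log|a^f(x)|-\sum_{p=1}^mh(f^p)\ge-2\ell\beta-1-\log N\ge-\tau~.
\end{equation}

Each polynomial $x\mapsto P_y(F(x))$ has degree at most $4s\sum_p|f^p|\le r$. Let $\Phi$ be the vector formed by the coefficients of these $k$ polynomials, so that
$$\inner{\Phi,z_y(x)}=\Gamma_y(F(x))~.$$
Since $h(f^p)\ge0$, we have $\|F_p\|_1\le2^{|f^p|B}$, and hence $\|q(\pm F_p)\|_1\le2^{4s|f^p|B}$. It follows that $\|\Phi\|_2\le2^m2^{rB}$.

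Let $z_1,\ldots,z_n$ be the update vectors of the group. Note that $n\le GN$. Each of them has the form $z_y(x)$, where $x$ is stored in the group and $y$ was a wrong prediction. The label given by the target is always correct, so $y\ne\phi(\sign F_1(x),\ldots,\sign F_m(x))$, and Claim \ref{clm:poly} applies. Each layer has at most $N$ instances, and one of them satisfies (\ref{eq:good}). So each layer contributes at least $\eta-N\cdot\frac{\eta}{2N}=\frac\eta2$ to $\sum_p\inner{\Phi,z_p}$. Claim \ref{clm:perceptron} now gives
$$\left(\frac{G\eta}{2}\right)^2\le\left(4^m+GNk^24^m\right)\cdot k2^{r\beta}\ln\left(1+GNk^22^{4rB}\right)~.$$
We have $s\tau=O(b\tau^2)$ and $r\beta=4s\ell\beta\le2s\tau$. Thus, each of $\frac1\eta$, $2^{r\beta}$, $N$, $k$, $4^m$, $r$ and $B$ is at most $2^{O(b\tau^2)}$, with a constant that does not depend on $C$. We get $G/\log G\le2^{O(b\tau^2)}$, which is false when $C$ is large enough.
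\proofbox

By Claims \ref{clm:layers} and \ref{clm:final}, Algorithm \ref{algo:main} makes fewer than $QGN=2^{O(b\tau^2)}$ mistakes. In each round it solves at most $QG+1$ rational linear systems. Their order and the bit length of their entries are at most $2^{O(b\tau^2)}$, so they can be solved exactly in time $2^{O(b\tau^2)}$. Together with (\ref{eq:exponent}), this proves Theorem \ref{thm:main}.

\subsection{Theorem \ref{thm:linear}}\label{sec:linear}
We first pass to integers. Let $W$ realize the sequence with labels $y_t\in Y_t$, and put $\kappa=\lceil8D\sqrt d\rceil$. Let $\tilde x$ and $\tilde W$ be obtained by rounding the entries of $\kappa x$ and $\kappa W$ to the nearest integers. For every row $y$ and every $x$ in the unit ball,
$$\left|\inner{\tilde W_y,\tilde x}-\kappa^2\inner{W_y,x}\right|\le\kappa D\cdot\frac{\sqrt d}{2}+\frac{\sqrt d}{2}\left(\kappa+\frac{\sqrt d}{2}\right)\le\frac{\kappa^2}{4}~.$$
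Hence $y_t$ is the unique maximizer of $\inner{\tilde W_y,\tilde x_t}$. The entries of $\tilde x_t$, and those of the differences $\tilde W_y-\tilde W_{y'}$, are bounded by $D'=3\kappa D$. Note that $\log(dD')=O(\log(dD))$.

The label $y_t$ is determined by the signs of the $\binom k2$ functions $\inner{\tilde W_y-\tilde W_{y'},\cdot}$, $y<y'$, at $\tilde x_t$. So the rounded sequence is realizable by $\cf_m^{d,k}(D')$ with $m=\binom k2$. Theorem \ref{thm:main} gives the statement about arbitrary sets of correct labels.

For single-label sequences we use the one-versus-rest reduction of \cite{BPSTWZ19}. The event $y_t=y$ holds exactly when $\inner{\tilde W_y-\tilde W_{y'},\tilde x_t}\ge0$ for all $y'\ne y$. So its indicator is given by a function in $\cf_{k-1}^{d,2}(D')$. For each $y$, keep a copy of Algorithm \ref{algo:main} for this binary problem, and let $M$ be its mistake bound. In each round, compute the answers of all the copies, and proceed as follows.
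\begin{itemize}
\item If some copy $y$ answers ``yes'', predict $y$. If this is wrong, report a mistake to that copy.
\item If all copies answer ``no'', predict a uniformly random label $y$. If this is correct, report a mistake to copy $y$.
\end{itemize}
Every report is a real mistake of the copy that receives it, and a copy changes its state only when it receives one. Hence there are at most $kM$ reports. Each of our mistakes in a round of the first kind produces a report. Each round of the second kind produces a report with conditional probability $\frac1k$. So the expected number of our mistakes is at most $k^2M$. By Theorem \ref{thm:main}, both this number and the time per round are at most $2^{k^{O(1)}E_{k-1}(d,D)}$.

\subsection{Theorem \ref{thm:cube}}
Every halfspace over $\{0,1\}^d$ can be defined by an affine function with integer coefficients bounded by some $D=2^{O(d\log d)}$ \citep{MTT61}. For this $D$,
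$$E_m(d,D)=O\left(d^{1-1/m}\log^2d\right)~.$$
The first two statements therefore follow from Theorem \ref{thm:main}. For a three-label linear separator, the indicator of each label is an intersection of two halfspaces over $\{0,1\}^d$. The last statement follows by the one-versus-rest reduction of Section \ref{sec:linear}.

\section{Conclusion and future work}
We have shown that, for any fixed number of labels, the computational price of bandit information for linear separators is subexponential in the number of bits of the weights, up to a quasi-polynomial dependence on the dimension. The same algorithm gives a subexponential online learner for functions of a fixed number of halfspaces over the Boolean cube.

We have not determined whether the price is polynomial. For three labels and $D$ polynomial in $d$, the best cost we know remains $d^{O(\log d)}$. It would also be interesting to combine our running time with a polynomial mistake bound.

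Over $\{0,1\}^d$, our exponent for $m\ge3$ halfspaces is about $d^{1-1/m}$, while \cite{APS26} obtain about $\sqrt d$ in the PAC model. We do not know whether this gap between the two models is real.

For two halfspaces, Claims \ref{clm:lattice} and \ref{clm:layers} reduce a range of $B$ bits to about $B^{1/4}$ bits. The exponent becomes $\sqrt B$ only because the rational approximation in Claim \ref{clm:poly} squares this number. A replacement for that step whose exponent is $\tau^{2-\epsilon}$ would give time $2^{d^{1/2-\Omega(\epsilon)}}$ over the cube, which to our knowledge is open even in the PAC model.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2008)]{AHY08}
P.~K. Agarwal, S.~Har-Peled, and H.~Yu.
Robust shape fitting via peeling and grating coresets.
{\em Discrete \& Computational Geometry}, 39, 2008.

\bibitem[Alman et~al.(2026)]{APS26}
J.~Alman, S.~Patel, and R.~A. Servedio.
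Learning functions of halfspaces.
In {\em STOC}, 2026. arXiv:2603.08700.

\bibitem[arXiv:2612.19653(2026)]{Two26}
Learning intersections of two halfspaces.
Preprint, arXiv:2612.19653, 2026.

\bibitem[arXiv:2612.42369(2027)]{Agn26}
Subexponential-time agnostic learning of halfspace compositions.
Preprint, arXiv:2612.42369, 2027.

\bibitem[Beigel et~al.(1995)]{BRS95}
R.~Beigel, N.~Reingold, and D.~Spielman.
PP is closed under intersection.
{\em Journal of Computer and System Sciences}, 50, 1995.

\bibitem[Beygelzimer et~al.(2019)]{BPSTWZ19}
A.~Beygelzimer, D.~P\'al, B.~Sz\"or\'enyi, D.~Thiruvenkatachari, C.-Y. Wei, and C.~Zhang.
Bandit multiclass linear classification: Efficient algorithms for the separable case.
In {\em ICML}, 2019.

\bibitem[Blum(1994)]{Blum94}
A.~Blum.
Separating distribution-free and mistake-bound learning models over the Boolean domain.
{\em SIAM Journal on Computing}, 23, 1994.

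\bibitem[Blum et~al.(1998)]{BFKV98}
A.~Blum, A.~Frieze, R.~Kannan, and S.~Vempala.
A polynomial-time algorithm for learning noisy linear threshold functions.
{\em Algorithmica}, 22, 1998.

\bibitem[Cesa-Bianchi et~al.(2005)]{CCG05}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
A second-order Perceptron algorithm.
{\em SIAM Journal on Computing}, 34, 2005.

\bibitem[Daniely and Helbertal(2013)]{DH13}
A.~Daniely and T.~Helbertal.
The price of bandit information in multiclass online classification.
In {\em COLT}, 2013.

\bibitem[Dunagan and Vempala(2004)]{DV04}
J.~Dunagan and S.~Vempala.
Optimal outlier removal in high-dimensional spaces.
{\em Journal of Computer and System Sciences}, 68, 2004.

\bibitem[Kakade et~al.(2008)]{KST08}
S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari.
Efficient bandit algorithms for online multiclass prediction.
In {\em ICML}, 2008.

\bibitem[Kannan and Lov\'asz(1988)]{KL88}
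R.~Kannan and L.~Lov\'asz.
Covering minima and lattice-point-free convex bodies.
{\em Annals of Mathematics}, 128, 1988.

\bibitem[Klivans et~al.(2004)]{KOS04}
A.~R. Klivans, R.~O'Donnell, and R.~A. Servedio.
Learning intersections and thresholds of halfspaces.
{\em Journal of Computer and System Sciences}, 68, 2004.

\bibitem[Klivans and Servedio(2008)]{KS08}
A.~R. Klivans and R.~A. Servedio.
Learning intersections of halfspaces with a margin.
{\em Journal of Computer and System Sciences}, 74, 2008.

\bibitem[Littlestone(1989)]{Littlestone89}
N.~Littlestone.
From on-line to batch learning.
In {\em COLT}, 1989.

\bibitem[Maass and Tur\'an(1994)]{MT94}
W.~Maass and G.~Tur\'an.
How fast can a threshold gate learn?
In {\em Computational Learning Theory and Natural Learning Systems}, volume~1. MIT Press, 1994.

\bibitem[Muroga et~al.(1961)]{MTT61}
S.~Muroga, I.~Toda, and S.~Takasu.
Theory of majority decision elements.
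{\em Journal of the Franklin Institute}, 271, 1961.

\bibitem[Newman(1964)]{Newman64}
D.~J. Newman.
Rational approximation to $|x|$.
{\em Michigan Mathematical Journal}, 11, 1964.

\bibitem[Patel and Vempala(2026)]{PV26}
S.~Patel and S.~Vempala.
Tight bounds for learning polyhedra with a margin.
arXiv:2604.14614, 2026.

\bibitem[Sherstov(2013)]{Sherstov13}
A.~A. Sherstov.
Optimal bounds for sign-representing the intersection of two halfspaces by polynomials.
{\em Combinatorica}, 33, 2013.

\bibitem[Woodruff and Yasuda(2022)]{WY22}
D.~P. Woodruff and T.~Yasuda.
High-dimensional geometric streaming in polynomial space.
In {\em FOCS}, 2022.

\end{thebibliography}

\end{document}
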